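\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hash}{\mathrm{hash}}
\newcommand{\bit}{\mathrm{bit}}

\title{Distributed Kernel Regression on Overlapping Data Silos:\\ A Square-Root Law for Private Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of learning from data silos assumes that no record is stored twice. Under this assumption, $m$ large silos of size $n$ can learn as fast as one machine with $mn$ records, while exchanging only short or differentially private messages. Real silos share patients and customers, and cannot tell which ones. We determine what collaboration is worth when a fraction at most $\alpha\le 1/2$ of each silo is also stored elsewhere. For kernel regression with large silos, the minimax error is, up to logarithmic factors, that of $nG$ independent samples. Here $G=\min\{m,(1+\eps\sqrt m)/\alpha\}$ under $(\eps,\delta)$-differential privacy, and $G=\min\{m,(1+mb/n)/\alpha\}$ with $b$ bits per silo. Thus, at any fixed overlap, $m$ private silos are worth only about $\sqrt m$ silos, however large they are and although they hold at least $mn/2$ distinct records. Without privacy, the pooled rate costs about one bit per shared record. The lower bounds hold for all protocols, with any number of rounds. The upper bounds are attained by a two-round scheme that adapts to the overlap and to the regularity of the regression function.
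\end{abstract}

\section{Introduction}

Hospitals, banks and online platforms hold data that they may not pool. Distributed learning promises them the accuracy of pooled data anyway: each silo summarizes its own records, and a global machine combines the summaries.

For kernel regression this promise is well supported. With $m$ sufficiently large silos of $n$ records, distributed kernel ridge regression (DKRR) attains the optimal rate for $mn$ samples \cite{ZDW,LGZ}. Wang, Liu, Lin and Zhou \cite{WLLZ} showed that its regularization parameter can be selected by exchanging coefficients in a fixed basis. They proposed the resulting method, AdaDKRR, as a way to obtain the full benefit of collaboration from non-sensitive information. The pooled rate also survives, up to logarithmic factors, when messages must be about as short as the fitted model \cite{ZL,SvZ} or differentially private \cite{CCV}.

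All these results assume that the silos are disjoint, which \cite{WLLZ} treats as no loss of generality. The assumption is harmless when one owner splits a data set to save computation. Silos are different. A patient visits several hospitals, and a customer uses several platforms. To remove the duplicates, the silos would have to learn something about each other's individual records, which is what they set out to avoid. This leads to the following problem.

\begin{problem}\label{prob}
Suppose that the silos overlap in an unknown way. Can they still attain the accuracy of their pooled data by exchanging only non-sensitive information? If they cannot, how much is their collaboration worth?
\end{problem}

We solve Problem~\ref{prob}, up to logarithmic factors, for two standard ways of limiting what a message reveals: differential privacy and a bound on its length. Let at most a fraction $\alpha$ of each silo be stored elsewhere. Say that the \emph{gain} is $G$ if the minimax error is that of $nG$ independent samples. For large silos, the answer is as follows.
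\[
\begin{array}{l|c|c}
 & \text{disjoint silos (known)} & \text{overlap }\alpha\text{ (this paper)}\\ \hline
\text{$(\eps,\delta)$-private messages} & m & \min\{m,\ (1+\eps\sqrt m)/\alpha\}\\
\text{$b$ bits per silo, $b\gtrsim$ model size} & m & \min\{m,\ (1+mb/n)/\alpha\}
\end{array}
\]
The contributions are the following.

$\bullet$ \emph{Limits of collaboration:} No protocol, with any number of rounds, exceeds these gains. For fixed $\alpha$ and $\eps$, privacy reduces the gain from $m$ to $\sqrt m$. Unlike the known costs of privacy, this loss persists when the silos are arbitrarily large. If the total communication is much smaller than the size of one silo, the gain is $O(1/\alpha)$, however many silos take part.

$\bullet$ \emph{An optimal scheme:} Each silo discards the records that appear most widely shared according to a rough public count. It then sends coefficients in a fixed basis. This attains both gains without knowledge of the overlap or of the regularity. The screening step can also be placed in front of DKRR or any other averaging scheme.

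$\bullet$ \emph{Methodology:} We bound the Fisher information of an interactive transcript by that of the records offered to all silos, plus a term measuring the influence of single records. The bound does not use the regression structure, and both lower bounds follow from it.

Section~\ref{sec:chal} describes the model, the ideas and related work. Section~\ref{sec:alg} presents the scheme, and Section~\ref{sec:theory} states the results. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Challenges, Our Approach, and Related Work}\label{sec:chal}

Let $\rho$ be a distribution on $\mathcal X\times[-M,M]$, and let $z_i=(x_i,y_i)$, $i\in\mathbb N$, be independent \emph{examples} from $\rho$. A \emph{record} is a pair $(i,z_i)$, and $i$ is its \emph{identifier}. There are $m\ge2$ silos, and silo $j$ holds
\[
D_j=\{(i,z_i):i\in S_j\},\qquad |S_j|=n .
\]
The \emph{pattern} $\mathbf S=(S_1,\dots,S_m)$ is fixed and unknown. Let $c_i$ be the number of sets $S_j$ that contain $i$. The record is \emph{shared} if $c_i\ge2$ and \emph{exclusive} if $c_i=1$. For $0<\alpha\le1/2$, let $\mathcal S_\alpha$ be the set of patterns in which every silo has at most $\alpha n$ shared records.

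This model is favorable to the silos. Each of them holds an i.i.d.\ sample from the same distribution, duplicates are exact and carry the same identifier, and the union contains at least $mn/2$ distinct records.

In a \emph{protocol}, the silos write finitely many messages on a public board, in any adaptive order, using private and public coins. The \emph{transcript} $\Pi$ consists of the public coins and the messages, and the output $\hat f$ is a function of $\Pi$. Broadcasts by the global machine are determined by the board and are therefore free. A protocol is defined whenever each $D_j$ is a multiset of $n$ records. We assume that messages have densities with respect to fixed $\sigma$-finite measures, such as counting or Lebesgue measure. Grouping the conditional densities of the messages by author shows that $\Pi$ has a density of the form
\begin{equation}\label{eq:rect}
p(\pi\mid D_1,\dots,D_m)=\prod_{j=1}^m Q_j(\pi\mid D_j).
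\end{equation}

A protocol is \emph{$(\eps,\delta)$-private} if, whenever two inputs differ by the replacement of one record in one silo, their transcript laws satisfy $P(F)\le e^{\eps}P'(F)+\delta$ for all events $F$. This is the usual silo-level notion \cite{DR,CCV}; it does not ask that all copies of a record be protected together. A protocol \emph{uses $b$ bits per silo} if, for each value of the public coins, it has at most $2^{mb}$ possible transcripts.

\subsection{Challenges and road map for overlapping silos}

Suppose that the same $\alpha n$ records lie in every silo. In the average of the local sample means, they carry total weight $\alpha$. For unit-variance data, the average therefore has variance at least $\alpha/n$ for every $m$. Reweighting the silos does not help. Local validation is affected too, since a validation record of one silo may be a training record of another.

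The silos need not find all duplicates to repair this. The variance of an average is governed by $\sum_i c_i^2$, so it is enough to discard the records with large $c_i$. Rough estimates of the $c_i$ suffice. Private counting has error of order $\sqrt m/\eps$, and sampling with $b$ bits detects multiplicities above roughly $n/b$. These two thresholds give the two gains.

The main difficulty is to show that nothing better is possible. A protocol does not have to identify any shared record. It only has to cancel their total effect on the estimate, and it might do so by measuring correlations between silos over many rounds. Moreover, the inputs of the silos are strongly dependent, so their information cannot be bounded one silo at a time.

Our approach compares two perturbations of the input. The first adds one record to every silo in a block. The second adds independent records to the two halves of the block. Neither half can distinguish them alone, and they differ only in a correlation between the halves. We show that a transcript sees this correlation only to the extent that it is sensitive to single records. Repeating the comparison along a binary tree converts a change in the distribution of all $m$ samples into a change in one common sample. That sample is small, so it carries little information.

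\subsection{Related work}

Optimal rates for DKRR were proved in \cite{ZDW,LGZ}, and adaptive versions for silos in \cite{WLLZ,Lin}. Minimax rates for distributed nonparametric regression are known under communication constraints \cite{ZL,SvZ} and under differential privacy \cite{CCV}. In these works the local samples are independent. To our knowledge, no minimax rates were known for samples that overlap in an unknown way. Our scheme borrows from \cite{WLLZ} the use of a fixed public basis together with hold-out validation.

Overlap is a recognized practical problem. Meta-analyses correct for it when its extent is known \cite{LS}. Simulations with health record networks show that unlinked duplicates distort federated inference \cite{Jang}. Cryptographic deduplication has been proposed for federated learning \cite{ADS,WHJ}. Such methods rely on computational assumptions or trusted components, and so lie outside our privacy model. Our results show that some resource of this kind is needed to keep both privacy and the pooled rate. The communication lower bound applies to encrypted messages as well.

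The closest lower bounds concern the computation of a prescribed function of the inputs. Examples are the Hamming distance under limited communication \cite{CR} or privacy \cite{MMPRTV}, the number of distinct elements \cite{WZ,DKL}, and private sums of $m$ bits, where an error of order $\sqrt m$ is unavoidable \cite{BNO,CSS}. They do not answer Problem~\ref{prob}, because a learner is not required to compute any such function.

Our two-party step is a Fisher-information counterpart of the inequality of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} for estimating a correlation. We need a version in terms of the influence of single records, and we prove it directly. We also use a Hellinger inequality of Jayram \cite{Jay}, which rests on the cut-and-paste property \cite{BJKS}. The passage from Fisher information to risk by the van Trees inequality \cite{GL} is standard in distributed estimation \cite{BHO}.

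\section{Screened Distributed Kernel Regression}\label{sec:alg}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $\kappa^2=\sup_xK(x,x)$. Let $\rho_X$ be the marginal of $\rho$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. The analysis of AdaDKRR takes $\rho_X$ to be uniform; here it is any known distribution. Let $\sigma_1\ge\sigma_2\ge\dots>0$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$. The functions $\sqrt{\sigma_k}\phi_k$ are orthonormal in $\mathcal H_K$, so
\begin{equation}\label{eq:mercer}
\sum_k\sigma_k\phi_k(x)^2\le\kappa^2\quad\text{for all }x,\qquad \sum_k\sigma_k\le\kappa^2 .
\end{equation}

The scheme has a \emph{private version} and a \emph{$b$-bit version}. Put $n_0=\lceil n/4\rceil$. In the private version, let
\[
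\gamma=32\eps^{-2}\log(2/\delta),\qquad J=\#\{k:\sigma_k\ge\kappa^2\gamma/n\}.
\]
In the $b$-bit version, let $\gamma=1$ and
\[
n_1=\min\Big\{n,\Big\lfloor \frac{b}{3\lceil\log_2(4mn)\rceil}\Big\rfloor\Big\},\qquad J=\min\big\{n_1,\ \#\{k:\sigma_k\ge\kappa^2/n\}\big\}.
\]
The public coins are independent uniform variables $\hash(i)\in\{1,\dots,mn\}$ and $\bit(i)\in\{0,1\}$, for $i\in\mathbb N$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1}\quad Screened distributed kernel regression
\smallskip\hrule
\begin{enumerate}
\item \emph{Counting.} In the private version, silo $j$ publishes the histogram of $\hash(i)$ over $i\in S_j$, with independent Laplace noise of scale $4/\eps$ added to each entry. Let $\hat c_i$ be the sum over all silos of the entry $\hash(i)$.

In the $b$-bit version, silo $j$ publishes $\hash(i)$ for $n_1$ of its records, drawn uniformly without replacement. Let $\hat c_i$ be $n/n_1$ times the number of published values equal to $\hash(i)$.

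\item \emph{Screening.} Silo $j$ keeps the $n_0$ records with the smallest $\hat c_i$. Ties are broken by a fixed order on records that compares identifiers first. Let $S_j'$ be the set of kept identifiers.

\item \emph{Local processing.} For $a\in\{0,1\}$ and $k\le J$, silo $j$ computes
\[
v^{(a)}_{j,k}=\sum_{i\in S_j':\ \bit(i)=a}y_i\sqrt{\sigma_k}\,\phi_k(x_i)
\]
and publishes a perturbed value $\tilde v^{(a)}_{j,k}$. The private version adds independent $N(0,M^2\kappa^2\gamma)$ noise. The $b$-bit version rounds to an adjacent multiple of $M\kappa$, independently and without bias.

\item \emph{Synthesis and validation.} The global machine forms
\[
g^{(a)}_d=\frac{2}{mn_0}\sum_{k\le d}\ \sum_{j=1}^m\frac{\tilde v^{(a)}_{j,k}}{\sqrt{\sigma_k}}\,\phi_k .
\]
Let $\mathcal D$ consist of $J$ and the powers of two $1,2,4,\dots$ below $J$. The output $\hat f$ is the orthogonal projection of $g^{(1)}_J$ onto $\operatorname{span}\{g_d^{(0)}:d\in\mathcal D\}$ in $L^2_{\rho_X}$.
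\end{enumerate}
\hrule\medskip

Steps 1 and 2 use only the identifiers, so they cause no selection bias. They need no threshold and no knowledge of $\alpha$. The split in Step 3 is made by identifier, so that no record is used for training in one silo and for validation in another.

\section{Theoretical Verifications}\label{sec:theory}

The goal is to estimate $f_\rho(x)=E[y\mid x]$. We fix $K$ and $\rho_X$, and use three standard assumptions.

\begin{assumption}\label{as:1} $|y|\le M$ almost surely.\end{assumption}
\begin{assumption}\label{as:2} For some $r>0$, $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le R$.\end{assumption}
\begin{assumption}\label{as:3} For some $0<s<1$ and $c_0,C_0>0$, $c_0k^{-1/s}\le\sigma_k\le C_0k^{-1/s}$ for all $k$.\end{assumption}

Let $\mathcal P$ be the set of distributions with marginal $\rho_X$ that satisfy Assumptions~\ref{as:1} and~\ref{as:2}. With $N$ independent samples, the optimal rate is $N^{-2r/(2r+s)}$ \cite{CDV}. Define the risk of a protocol and the gain function by
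\[
\mathcal R(\hat f)=\sup_{\mathbf S\in\mathcal S_\alpha}\ \sup_{\rho\in\mathcal P}E\|\hat f-f_\rho\|_\rho^2,\qquad
G(u)=\min\Big\{m,\ \frac{1+u}{\alpha}\Big\}.
\]
For the communication lower bound only, we also need the following.

\begin{assumption}\label{as:4} $\sum_{k\le d}\phi_k(x)^2\le C_\phi\, d$ for all $d\ge1$ and $x\in\mathcal X$.\end{assumption}

It says that the information is not concentrated in a few rare records. Assumptions~\ref{as:3} and~\ref{as:4} hold, for example, for periodic Sobolev kernels under the uniform distribution. Throughout, $c$ and $C$ denote positive constants depending only on $M,R,r,s,\kappa,c_0,C_0$ and, where it is used, $C_\phi$.

\subsection{Limits of collaboration}

Our main result applies to every protocol.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:3} hold, let $r\ge1/2$, and let $\alpha n\ge60\log m$.

(a) If $0<\eps\le1$ and $0\le\delta\le\eps/m$, every $(\eps,\delta)$-private protocol satisfies
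\[
\mathcal R(\hat f)\ge c\,\Big(n\,G\big(\eps\sqrt{m}\,\log^{3/2}m\big)\Big)^{-\frac{2r}{2r+s}} .
\]

(b) Under Assumption~\ref{as:4}, every protocol that uses $b$ bits per silo satisfies
\[
\mathcal R(\hat f)\ge c\,\Big(n\,G\big(\tfrac{mb}{n}\log^3m\big)\Big)^{-\frac{2r}{2r+s}} .
\]
\end{theorem}

Part (a) allows unlimited communication, and part (b) requires no privacy. In both parts the protocol may know $\alpha$, $r$ and $\rho_X$, and $n$ may be arbitrarily large.

\subsection{Learning performance of the screened scheme}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:3} hold, let $r>0$, and let $n\ge\gamma\,(mn)^{1/(2r+s)}$.

(a) For $0<\eps\le1$ and $0<\delta<1$, the private version of Algorithm~1 is $(\eps,\delta)$-private, and
\[
\mathcal R(\hat f)\le C\,\big(n\,G(\eps\sqrt m)\big)^{-\frac{2r}{2r+s}} .
\]

(b) If $n_1\ge(mn)^{s/(2r+s)}$, the $b$-bit version uses $b$ bits per silo, and
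\[
\mathcal R(\hat f)\le C\,\Big(n\,G\big(\tfrac{mb}{n\log(mn)}\big)\Big)^{-\frac{2r}{2r+s}} .
\]
\end{theorem}

The condition on $n$ is the local size condition of \cite{WLLZ}, with $\gamma$ in place of its logarithmic factor. The condition on $n_1$ says that a silo can afford to send one model of the optimal size. Comparing the two theorems answers Problem~\ref{prob}.

\begin{corollary}\label{cor}
Under the hypotheses of part (a) of both theorems, the minimax risk over $(\eps,\delta)$-private protocols satisfies
\[
\frac{c}{\log^{3/2}m}\ \le\ \Big(n\min\Big\{m,\frac{1+\eps\sqrt m}{\alpha}\Big\}\Big)^{\frac{2r}{2r+s}}\ \inf_{\hat f}\mathcal R(\hat f)\ \le\ C .
\]
Under the hypotheses of part (b) of both theorems, the minimax risk with $b$ bits per silo satisfies
\[
\frac{c}{\log^{3}m}\ \le\ \Big(n\min\Big\{m,\frac{1+mb/n}{\alpha}\Big\}\Big)^{\frac{2r}{2r+s}}\ \inf_{\hat f}\mathcal R(\hat f)\ \le\ C\log(mn).
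\]
\end{corollary}

We note three consequences, ignoring logarithmic factors.

First, for fixed $\alpha$ and $\eps$, the private minimax rate is $(n\sqrt m)^{-2r/(2r+s)}$. The pooled rate is attainable privately exactly when $\alpha\lesssim 1/m+\eps/\sqrt m$. The overlap that can be tolerated thus tends to zero as more silos join.

Second, when $\alpha\gg1/m$, the pooled rate requires $b\gtrsim\alpha n$. This many bits, together with one model, are also enough. The communication must grow with the number of shared records even when the model is small.

Third, if $mb\lesssim n$, all $m$ silos together are worth $O(n/\alpha)$ samples. The guarantee for AdaDKRR assumes $m\le(mn)^{s/(2r+s)}$. In this range, for $r>s$, messages of the optimal model size $(mn)^{s/(2r+s)}$ satisfy $mb\ll n$. With fixed overlap, no exchange of such messages improves the rate that a single silo attains alone.

Finally, screening is not tied to the estimator in Steps 3 and 4, or to a known marginal.

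\begin{proposition}\label{prop:black}
Let $A$ be a learning algorithm that is symmetric in its $n_0$ examples and may use private coins. Let $f_A$ be its output on an i.i.d.\ sample, with $E\|f_A\|_\rho^2<\infty$. Run Steps 1 and 2, and let $\bar f$ be the average of the outputs of $A$ on the $m$ kept samples. Then, for every $\mathbf S\in\mathcal S_\alpha$,
\[
E\|\bar f-f_\rho\|_\rho^2\le\|Ef_A-f_\rho\|_\rho^2+\frac{C}{G(u)}\,E\|f_A-Ef_A\|_\rho^2 ,
\]
where $C$ is an absolute constant, $u=\eps\sqrt m$ in the private version with $0<\eps\le1$, and $u=mn_1/n$ in the $b$-bit version with $n_1\ge1$.
\end{proposition}

This is the usual error decomposition of divide-and-conquer learning, with $G(u)$ in place of $m$. Analyses of DKRR that rest on this decomposition therefore carry over to overlapping silos, for any marginal. Here the privacy or length of the second message is that of the chosen algorithm $A$.

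\section{Conclusion}\label{sec:concl}

Disjointness is an essential hypothesis in the theory of learning from data silos. With a fixed fraction of shared records, $m$ private silos are worth about $\sqrt m$ silos, and silos that communicate little are worth a bounded number. A rough count followed by screening attains these limits. The bounds are worst-case over overlap patterns and match up to logarithmic factors. We have not determined those factors, and we have treated only silos of equal size.

\appendix
\section{Proofs}

The lower bound takes four steps: we construct a random overlap pattern, bound the Fisher information by the influence of single records, bound that influence, and pass to the risk. We then analyze Algorithm~1.

\subsection{A hard overlap pattern}\label{app:hard}

For a finite multiset $\eta$, write $\langle\psi,\eta\rangle=\sum_{\omega\in\eta}\psi(\omega)$. We use the following standard facts \cite{LP} about a Poisson process $\eta$ with finite intensity measure $\lambda$.
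\begin{itemize}
\item If $\int\psi\,d\lambda=0$, then $E\langle\psi,\eta\rangle=0$ and $E\langle\psi,\eta\rangle^2=\int\psi^2d\lambda$.
\item For bounded $\varphi$, $\log Ee^{\langle\varphi,\eta\rangle}=\int(e^\varphi-1)\,d\lambda$.
\item Mecke's formula: $E\sum_{\omega\in\eta}F(\omega,\eta\setminus\{\omega\})=\int EF(\omega,\eta)\,d\lambda(\omega)$.
\item A sum of independent Poisson processes with proportional intensities is a Poisson process. Given the sum, its points belong to the summands independently, with probabilities proportional to the intensities.
\end{itemize}

Let $L=\lceil\log_2m\rceil\le3\log m$. Add silent silos so that there are $2^L$ in all, and regard them as the leaves of a complete binary tree. We identify a node $v$ with the set of silos below it. Its \emph{level} is $\ell\in\{0,\dots,L\}$ if $|v|=2^\ell$. Fix $q\in(0,1]$, to be chosen later, and put
\[
\nu=\frac{2n}{q},\qquad \mu=\frac{\alpha n}{4Lq}.
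\]
Let $\bar\rho$ be the law of a record whose identifier is uniform on a large finite set and whose example is drawn independently from $\rho$. Take independent Poisson processes
\begin{itemize}
\item $\zeta_j$ of intensity $\nu\bar\rho$, \emph{offered} to silo $j$ only;
\item $\eta_v$ of intensity $\mu\bar\rho$ for each node $v$, offered to all silos in $v$;
\item $\eta_*$ of intensity $L\mu\bar\rho$, offered to all silos.
\end{itemize}
Each silo independently \emph{retains} each record offered to it with probability $q$. It then forms $D_j$ by drawing $n$ retained records uniformly without replacement. If it has fewer than $n$, it takes them all and pads with copies of a fixed record. The protocol is run on these data sets. Note that the law of $D_j$ depends only on the multiset offered to silo $j$.

\begin{lemma}\label{lem:legal}
Let $\alpha n\ge60\log m$, and let the set of identifiers be large enough. There is an event $\Omega$ of probability at least $0.99$, not depending on the examples, conditionally on which the input is a mixture of samples from $\rho$ with patterns in $\mathcal S_\alpha$.
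\end{lemma}

\begin{proof}
Let $\Omega$ be the event that all points of all processes have distinct identifiers, and that each of the $m$ real silos retains at least $n$ points of $\zeta_j$ and at most $\alpha n$ points of $\eta_*$ and the nodes of positive level. These two counts are Poisson with means $2n$ and $2L\mu q=\alpha n/2$. By Chernoff bounds, one of them fails for some silo with probability at most $m(e^{-n/4}+e^{-\alpha n/6})\le2m^{-9}\le1/256$. Identifiers collide with probability at most $1/200$ if there are enough of them. On $\Omega$ there is no padding, and the records from $\zeta_j$ and $\eta_{\{j\}}$ are exclusive. Given the identifiers and all selections, the examples are i.i.d.\ from $\rho$.
\end{proof}

\subsection{Fisher information and the influence of one record}

Write $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance. Let $W=(\eta_*,(\eta_v)_v)$, and let $P_w$ be the law of $\Pi$ given $W=w$. Let $P_w^{\omega,A}$ be this law when one more record $\omega$ is offered to every silo in the set $A$. The \emph{influence} of $\omega$ through silo $j$ is
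\[
\iota_j(w,\omega)=H^2\big(P_w^{\omega,\{j\}},P_w\big).
\]
It vanishes for silent silos. The first lemma is Jayram's inequality \cite{Jay}; we include a proof.

\begin{lemma}\label{lem:jay}
For every node $v$, $H^2(P_w^{\omega,v},P_w)\le4\sum_{j\in v}\iota_j(w,\omega)$.
\end{lemma}

\begin{proof}
Given $W=w$, the data sets are independent. By \eqref{eq:rect}, the density of $P_w^{\omega,A}$ has the form $p^A=\prod_{j\in A}u_j'\prod_{j\notin A}u_j$. Hence $p^Ap^{B}=p^{A\cup B}p^{\varnothing}$ for disjoint $A,B$. Put $e_A=\sqrt{p^A}-\sqrt{p^\varnothing}$. Since $H^2(P,P')=2-2\int\sqrt{pp'}$, we get $\|e_{A\cup B}\|_2=\|e_A-e_B\|_2$. For disjoint sets $A_1,\dots,A_t$, it follows that
\[
\sum_{k<l}\|e_{A_k\cup A_l}\|_2^2=\sum_{k<l}\|e_{A_k}-e_{A_l}\|_2^2\le t\sum_k\|e_{A_k}\|_2^2 .
\]
For even $t$, a random perfect matching contains each pair with probability $1/(t-1)$. So the sets can be merged in pairs while $\sum_k\|e_{A_k}\|_2^2$ grows by a factor at most $t/(t-1)$. Start from the singletons of $v$ and repeat. The total factor is at most $\prod_{k\ge1}(1-2^{-k})^{-1}<4$.
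\end{proof}

The second lemma says that an inner product remains uncertain as long as most of its individual factors do. Its proof conditions the two vectors in opposite orders, a device from interactive source coding \cite{Kas}.

\begin{lemma}\label{lem:bil}
Let $a,a'$ be independent random vectors in $\{\pm1\}^k$ with arbitrary laws. Put $\bar a_i=E[a_i\mid a_l,\ l\ne i]$, and define $\bar a_i'$ likewise. For all real $t_1,\dots,t_k$,
\[
\Var\Big(\sum_it_ia_ia_i'\Big)\ge\sum_it_i^2\big(1-E\bar a_i^2-E(\bar a_i')^2\big).
\]
\end{lemma}

\begin{proof}
Let $\xi_i=a_i-E[a_i\mid a_l,\ l<i]$ and $\xi_i'=a_i'-E[a_i'\mid a_l',\ l>i]$. Put $s_i=E\xi_i^2$ and $s_i'=E(\xi_i')^2$. The variables $\xi_i\xi_i'$ are centered and orthogonal, with second moments $s_is_i'$. By independence,
\[
E[a_la_l'\,\xi_i\xi_i']=E[a_l\xi_i]\,E[a_l'\xi_i'] .
\]
The first factor vanishes for $l<i$, the second vanishes for $l>i$, and for $l=i$ the product is $s_is_i'$. By Bessel's inequality, the variance is at least $\sum_it_i^2s_is_i'$. Since $s_i,s_i'\le1$, we have $s_is_i'\ge1-(1-s_i)-(1-s_i')$. Jensen's inequality gives $1-s_i=E\big(E[a_i\mid a_l,\ l<i]\big)^2\le E\bar a_i^2$, and likewise for $s_i'$.
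\end{proof}

Let $\psi$ be a bounded function of the example with $\int\psi\,d\rho=0$. Define
\[
T(\psi)=\sum_j\langle\psi,\zeta_j\rangle+\sum_v\langle\psi,\eta_v\rangle+\langle\psi,\eta_*\rangle,\qquad
\mathcal I(\psi)=E\big(E[T(\psi)\mid\Pi]\big)^2 .
\]
If $\psi$ is the score of one example in a parametric model, then $T(\psi)$ is the score of all the data and $\mathcal I(\psi)$ is the Fisher information of the transcript. The next proposition is the core of the proof.

\begin{proposition}\label{prop:fisher}
Put $\Lambda(\psi)=\sum_jE\int\psi(\omega)^2\,\iota_j(W,\omega)\,d\bar\rho(\omega)$. Every protocol satisfies
\[
\mathcal I(\psi)\le\frac{128\,n}{\alpha q}\Big(\int\psi^2d\rho+128\,L^3\Lambda(\psi)\Big).
\]
\end{proposition}

\begin{proof}
Write $\|X\|^2=EX^2$. For $0\le\ell\le L$, define
\[
U_\ell=\frac1\mu\sum_{v\text{ of level }\ell}E\big[\langle\psi,\eta_v\rangle\mid\Pi\big].
\]

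\emph{Step 1: the two ends of the tree.} The transcript depends on $\zeta_j$ and $\eta_{\{j\}}$ only through their sum. Conditioning on that sum gives $E[\langle\psi,\zeta_j\rangle\mid\Pi]=(\nu/\mu)E[\langle\psi,\eta_{\{j\}}\rangle\mid\Pi]$. The same argument at the root gives $E[\langle\psi,\eta_*\rangle\mid\Pi]=L\mu U_L$. Therefore
\begin{equation}\label{eq:ends}
E[T(\psi)\mid\Pi]=\nu U_0+\mu\sum_{\ell=0}^LU_\ell+L\mu U_L,\qquad
\|U_L\|^2\le\frac{E\langle\psi,\eta_*\rangle^2}{(L\mu)^2}=\frac{\int\psi^2d\rho}{L\mu}.
\end{equation}
Steps 2--4 show that, for $1\le\ell\le L$,
\begin{equation}\label{eq:level}
\|U_\ell-U_{\ell-1}\|^2\le128\,\Lambda(\psi)/\mu .
\end{equation}

\emph{Step 2: the difference is an inner product.} Fix $\ell$. For each node $v$ of level $\ell$, with children $v',v''$, take a further independent Poisson process $\eta_v^\circ$ of intensity $\mu\bar\rho$ that is offered to nobody. The \emph{pool} $\Xi_v=\eta_v+\eta_{v'}+\eta_{v''}+\eta_v^\circ$ has intensity $4\mu\bar\rho$. List its points $\omega_i$ in random order. Give $\omega_i$ the signs
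\[
(a_i,a_i')=(+,+),\ (+,-),\ (-,+),\ (-,-)
\]
according as it comes from $\eta_v$, $\eta_{v'}$, $\eta_{v''}$, $\eta_v^\circ$. Then $\omega_i$ is offered to the silos in $v'$ exactly when $a_i=1$, and to those in $v''$ exactly when $a_i'=1$.

Let $\mathcal G$ be generated by the listed pools without their signs, by $\eta_*$, and by all $\eta_u$ whose level is neither $\ell$ nor $\ell-1$. Given $\mathcal G$, all signs are independent and uniform. Put $\psi_i=\psi(\omega_i)$ and $Y=\sum_i\psi_ia_ia_i'$, where $i$ runs over all pools. The processes $\eta_v^\circ$ are independent of $\Pi$, and $\psi$ is centered. Hence
\[
E[Y\mid\Pi]=\mu(U_\ell-U_{\ell-1}),\qquad EY^2=E\sum_i\psi_i^2 .
\]

\emph{Step 3: conditioning on the transcript.} Each node of level $\ell-1$ has one sign vector, namely $(a_i)_{\omega_i\in\Xi_v}$ for $v'$ and $(a_i')_{\omega_i\in\Xi_v}$ for $v''$. Given $\mathcal G$ and the signs, the data sets are independent. The law of $D_j$ involves only the sign vector of the node of level $\ell-1$ that contains $j$. By \eqref{eq:rect}, the sign vectors therefore remain mutually independent given $(\mathcal G,\Pi)$.

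Let $\bar a_i$ be the conditional mean of $a_i$ given $\mathcal G$, $\Pi$ and all other signs, and define $\bar a_i'$ likewise. The conditional variances of the pools add up, and Lemma~\ref{lem:bil} applies to each pool. Thus
\begin{align}
\mu^2\|U_\ell-U_{\ell-1}\|^2&\le\big\|E[Y\mid\mathcal G,\Pi]\big\|^2=E\sum_i\psi_i^2-E\Var(Y\mid\mathcal G,\Pi)\notag\\
&\le E\sum_i\psi_i^2\big(\bar a_i^2+(\bar a_i')^2\big).\label{eq:signs}
\end{align}

\emph{Step 4: one sign is one record.} Let $\omega_i\in\Xi_v$, and let $W^{-i}$ be $W$ with this point removed. If the point comes from $\eta_v^\circ$, then $W^{-i}=W$. Condition on $\mathcal G$ and on all signs except $a_i$. Then $a_i$ is uniform. Given $a_i=\pm1$, the transcript has a law $P_\pm$ of the form $P_{W^{-i}}^{\omega_i,A}$ with $A\in\{\varnothing,v',v'',v\}$. By Bayes' formula, the conditional mean of $\bar a_i^2$ is
\[
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(P_+,P_-)\le16\sum_{j\in v}\iota_j(W^{-i},\omega_i).
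\]
The last step uses the triangle inequality through $P_{W^{-i}}$ and Lemma~\ref{lem:jay}. The same bound holds for $\bar a_i'$. Insert these bounds into \eqref{eq:signs} and apply Mecke's formula to each signed pool:
\[
\mu^2\|U_\ell-U_{\ell-1}\|^2\le32\sum_{v}\sum_{j\in v}E\sum_{\omega_i\in\Xi_v}\psi_i^2\,\iota_j(W^{-i},\omega_i)=32\cdot4\mu\,\Lambda(\psi).
\]
Here we used that the nodes of level $\ell$ partition the silos. This proves \eqref{eq:level}.

\emph{Step 5: telescoping.} By \eqref{eq:ends}, \eqref{eq:level} and the triangle inequality,
\[
\max_\ell\|U_\ell\|^2\le\frac{2}{L\mu}\Big(\int\psi^2d\rho+128L^3\Lambda(\psi)\Big).
\]
The coefficients in the first formula of \eqref{eq:ends} sum to $\nu+(2L+1)\mu\le2\nu$. Hence $\mathcal I(\psi)\le4\nu^2\max_\ell\|U_\ell\|^2$. Finally, $8\nu^2/(L\mu)=128n/(\alpha q)$.
\end{proof}

\subsection{Influence under privacy and communication constraints}

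For private protocols, retention with probability $q$ amplifies privacy, as subsampling does in \cite{KLNRS}.

\begin{lemma}\label{lem:dp}
If the protocol is $(\eps,\delta)$-private with $0<\eps\le1$, then $\iota_j(w,\omega)\le16q^2\eps^2+4q\delta$.
\end{lemma}

\begin{proof}
Let $P=P_w$, and let $P'$ be the transcript law when silo $j$ retains the extra record $\omega$. Then $P_w^{\omega,\{j\}}=(1-q)P+qP'$.

The inputs behind $P$ and $P'$ can be coupled so that they differ by at most one replacement. If silo $j$ retains at least $n$ other records, draw the input for $P'$ and replace $\omega$, if it was drawn, by a uniformly chosen undrawn record. Otherwise replace $\omega$ by the padding record.

Privacy thus gives $\int(p'-e^\eps p)_+\le\delta$ and $\int(e^{-\eps}p-p')_+\le\delta$. So $|p'-p|\le2\eps p+\chi$ for some $\chi\ge0$ with $\int\chi\le2\delta$. With $\Delta=q(p'-p)$,
\[
\big(\sqrt{p+\Delta}-\sqrt p\big)^2\le\min\{\Delta^2/p,\ |\Delta|\}\le16q^2\eps^2p+2q\chi,
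\]
as one sees by separating the cases $\chi\le2\eps p$ and $\chi>2\eps p$. Integrating proves the lemma.
\end{proof}

For short transcripts, the extra record is hidden among the exclusive records of the silo.

\begin{lemma}\label{lem:bits}
If the protocol uses $b$ bits per silo, then $\sum_j\int\iota_j(w,\omega)\,d\bar\rho(\omega)\le mb/\nu$ for every $w$.
\end{lemma}

\begin{proof}
The influences are averages over the public coins, so we may fix the coins. Condition on $W=w$. For a transcript $\pi$ with $P_w(\pi)>0$, put $\lambda_j(\omega)=P_w^{\omega,\{j\}}(\pi)/P_w(\pi)$, a bounded function. For bounded $\varphi_j$, let $X=\sum_j\langle\varphi_j,\zeta_j\rangle$. Mecke's formula and Jensen's inequality give
\[
\nu\sum_j\int\varphi_j\lambda_j\,d\bar\rho=E[X\mid\Pi=\pi]\le\log\frac{Ee^X}{P_w(\pi)}=\nu\sum_j\int(e^{\varphi_j}-1)\,d\bar\rho+\log\frac1{P_w(\pi)}.
\]
Take $\varphi_j=\log\max\{\lambda_j,t\}$ and let $t\downarrow0$. Since $\lambda\log\lambda-\lambda+1\ge(\sqrt\lambda-1)^2$,
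\[
\nu\sum_j\int\big(\sqrt{\lambda_j}-1\big)^2d\bar\rho\le\log\frac1{P_w(\pi)} .
\]
If $P_w(\pi)=0$, Mecke's formula shows that $P_w^{\omega,\{j\}}(\pi)=0$ for almost every $\omega$. Multiply the last display by $P_w(\pi)$ and sum over $\pi$. The left side becomes $\nu\sum_j\int\iota_j\,d\bar\rho$. The right side becomes the entropy of $P_w$, which is at most $mb\log2$.
\end{proof}

We combine these lemmas with Proposition~\ref{prop:fisher}. Let $\psi_1,\dots,\psi_d$ be bounded and centered. For a private protocol, choose $q=1/(1+\eps\sqrt{mL^3})$. If $\delta\le\eps/m$, then
\[
\frac1q+128L^3m(16q\eps^2+4\delta)\le C\big(1+\eps\sqrt{mL^3}\big),
\]
because $L^3\le Cm$. Hence
\begin{equation}\label{eq:Idp}
\sum_k\mathcal I(\psi_k)\le\frac{Cn}{\alpha}\big(1+\eps\sqrt m\log^{3/2}m\big)\sum_k\int\psi_k^2\,d\rho .
\end{equation}
For a protocol with $b$ bits per silo, choose $q=1$. Then
\begin{equation}\label{eq:Ibits}
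\sum_k\mathcal I(\psi_k)\le\frac{Cn}{\alpha}\Big(1+\frac{mb}{n}\log^3m\Big)\sup_z\sum_k\psi_k(z)^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $N=nG(u)$, where $u$ is the argument of $G$ in the part being proved. Put $d=\lceil N^{s/(2r+s)}\rceil$ and $t^2=c_1/N$, where $c_1$ is a small constant. For $\theta\in[-t,t]^d$, let $f_\theta=\sum_{k\le d}\theta_k\phi_k$. By Assumption~\ref{as:3},
\[
\|L_K^{-r}f_\theta\|_\rho^2\le t^2c_0^{-2r}d^{1+2r/s}\le c_1c_0^{-2r}2^{1+2r/s}.
\]
By \eqref{eq:mercer} and $r\ge1/2$, we also have $\|f_\theta\|_\infty\le\kappa^{2r}\|L_K^{-r}f_\theta\|_\rho$. So for small $c_1$, Assumption~\ref{as:2} holds and $\|f_\theta\|_\infty\le M/2$.

Define $\rho_\theta\in\mathcal P$ by letting $y=\pm M$ with probabilities $(1\pm f_\theta(x)/M)/2$. The score for $\theta_k$ is
\[
\psi_k(x,y)=\frac{y\,\phi_k(x)}{M^2+yf_\theta(x)},\qquad|\psi_k(x,y)|\le\frac2M|\phi_k(x)| .
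\]

If $G(u)<m$, generate the input as in Section~\ref{app:hard} with $\rho=\rho_\theta$, and let $T_k=T(\psi_k)$. If $G(u)=m$, use a fixed disjoint pattern, let $T_k$ be the sum of $\psi_k$ over its $mn$ examples, and let $\Omega$ be the sure event. In either case,
\begin{equation}\label{eq:trace}
\sum_{k\le d}E_\theta\big(E_\theta[T_k\mid\Pi]\big)^2\le C_1dN\qquad\text{for all }\theta,
\end{equation}
with $C_1$ independent of $c_1$. In the first case this follows from \eqref{eq:Idp}, or from \eqref{eq:Ibits} and Assumption~\ref{as:4}. In the second it follows from Jensen's inequality. Decrease $c_1$ so that $c_1\le1/C_1$.

Let $\hat\theta_k$ be the coefficient of $\phi_k$ in $\hat f$, clipped to $[-t,t]$. Then $\|\hat\theta-\theta\|^2\le\min\{\|\hat f-f_\theta\|_\rho^2,\ 4dt^2\}$. We now give the van Trees argument \cite{GL}. Draw the $\theta_k$ independently with density $\varpi(x)=t^{-1}\cos^2(\pi x/(2t))$ on $[-t,t]$, for which $\int(\varpi')^2/\varpi=\pi^2/t^2$. Only the law of the examples depends on $\theta$, and $T_k$ is their score. Integration by parts in $\theta_k$ gives
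\[
E\Big[(\hat\theta_k-\theta_k)\Big(T_k+\frac{\varpi'(\theta_k)}{\varpi(\theta_k)}\Big)\Big]=1 .
\]
Here $T_k$ may be replaced by $E_\theta[T_k\mid\Pi]$, which is centered given $\theta$. Sum over $k$, and apply the Cauchy--Schwarz inequality and \eqref{eq:trace}:
\[
E\|\hat\theta-\theta\|^2\ge\frac{d^2}{C_1dN+d\pi^2/t^2}\ge\frac{dt^2}{11}.
\]
By Lemma~\ref{lem:legal}, the event $\Omega$ contributes at most $\mathcal R(\hat f)$ to the left side, and its complement contributes at most $4dt^2/100$. Therefore
\[
\mathcal R(\hat f)\ge\frac{dt^2}{20}\ge\frac{c_1}{20}N^{-2r/(2r+s)} .
\]
This proves Theorem~\ref{thm:lower}.\qed

\subsection{The effect of screening and proof of Proposition \ref{prop:black}}

Let $c_i'$ be the number of sets $S_j'$ that contain $i$. Then $\sum_ic_i'=mn_0$. Put
\[
V=\frac{\sum_i(c_i')^2}{(mn_0)^2}\ \ge\ \frac1{mn_0}.
\]

\begin{lemma}\label{lem:screen}
For every $\mathbf S\in\mathcal S_\alpha$, $EV\le C/(nG(u))$, where $C$ is an absolute constant and $u$ is as in Proposition~\ref{prop:black}.
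\end{lemma}

\begin{proof}
Let $\tau=12m/u$. We first check that
\begin{equation}\label{eq:oracle}
E(c_i-2\hat c_i)_+\le\tau\ \text{ for shared }i,\qquad E(\hat c_i)_+\le\tau\ \text{ for exclusive }i .
\end{equation}
In both versions, hash collisions add to $\hat c_i$ a nonnegative term of mean at most $\sum_{l\ne i}c_l/(mn)\le1$.

In the private version, the rest of $\hat c_i$ is $c_i+Z$, where $E|Z|\le\sqrt{32m}/\eps\le\tau/2$. Thus $(c_i-2\hat c_i)_+\le2|Z|$. For exclusive $i$, $E(\hat c_i)_+\le2+\tau/2\le\tau$.

In the $b$-bit version, the rest is $(n/n_1)B$ with $B\sim\mathrm{Bin}(c_i,n_1/n)$. It has mean $c_i$ and variance at most $c_in/n_1$. Chebyshev's inequality gives $E(c_i-2\hat c_i)_+\le c_i\,P(\hat c_i<c_i/2)\le4n/n_1\le\tau$. For exclusive $i$, $E\hat c_i\le2$. This proves \eqref{eq:oracle}.

Let $t_j$ be the largest $\hat c_i$ among the records kept by silo $j$. At most $n_0-1<n/4$ of its records have $\hat c_i<t_j$, and at least $n/2$ are exclusive. Hence
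\[
(t_j)_+\le\frac4n\sum_{i\in S_j\text{ exclusive}}(\hat c_i)_+,\qquad E(t_j)_+\le4\tau .
\]
Each kept shared record satisfies both $c_i\le(c_i-2\hat c_i)_++2(t_j)_+$ and $c_i\le m$. The silo has at most $\alpha n$ shared records, so
\[
E\sum_{i\in S_j'}c_i\le n_0+9\alpha n\min\{m,\tau\}.
\]
Now $\sum_i(c_i')^2\le\sum_j\sum_{i\in S_j'}c_i$ and $n_0\ge n/4$. Therefore
\[
EV\le\frac4{mn}+\frac{144\,\alpha}{n}\min\Big\{1,\frac{12}{u}\Big\}\le\frac{C}{nG(u)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:black}]
Condition on the sets $S_j'$, which are independent of the examples. Every local output has the law of $f_A$. Apply the Hoeffding decomposition \cite{Hoe} to $A$ averaged over its coins, and let $\vartheta_l$ be the second moment of one component of order $l$. If two different silos have $k$ kept examples in common, the expected inner product of their centered outputs is
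\[
\sum_{l\ge1}\binom kl\vartheta_l\le\frac k{n_0}\sum_{l\ge1}\binom{n_0}l\vartheta_l\le\frac k{n_0}\,E\|f_A-Ef_A\|_\rho^2 .
\]
The final bound also holds, with $k=n_0$, for a silo paired with itself. Since $\sum_{j,j'}|S_j'\cap S_{j'}'|=\sum_i(c_i')^2$, the conditional variance of $\bar f$ is at most $n_0V\,E\|f_A-Ef_A\|_\rho^2$. Lemma~\ref{lem:screen} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}}

\emph{Privacy.} We use two standard facts \cite{DR}. Laplace noise of scale $\Delta_1/\eps'$ makes a statistic of $\ell_1$-sensitivity $\Delta_1$ $(\eps',0)$-private. For $\eps'<1$, Gaussian noise of variance $2\Delta_2^2\log(2/\delta)/\eps'^2$ makes a statistic of $\ell_2$-sensitivity $\Delta_2$ $(\eps',\delta)$-private.

The histogram has $\ell_1$-sensitivity $2$, so the first message is $(\eps/2,0)$-private. Once all first messages are fixed, Step 2 selects the first $n_0$ records in a fixed order. Replacing one record therefore replaces at most one kept record. By \eqref{eq:mercer}, the vector $(v_{j,k}^{(a)})_{a,k}$ has $\ell_2$-sensitivity at most $2M\kappa$, so the second message is $(\eps/2,\delta)$-private. The other silos see $D_j$ only through these messages. Adaptive composition gives $(\eps,\delta)$-privacy.

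\emph{Message length.} In the $b$-bit version a silo sends $n_1$ hash values and $2J\le2n_1$ integers in $[-n,n]$. This takes at most $3n_1\lceil\log_2(4mn)\rceil\le b$ bits.

\emph{Risk.} Let $\mathcal F$ be generated by the public coins and the randomness of Step 1. Given $\mathcal F$, the functions $g_J^{(0)}$ and $g_J^{(1)}$ use disjoint sets of examples and are independent. Let $f_d$ be the projection of $f_\rho$ onto $\phi_1,\dots,\phi_d$. Then
\[
E\big[g_d^{(a)}\mid\mathcal F\big]=\beta_af_d,\qquad\beta_a=\frac2{mn_0}\sum_{i:\ \bit(i)=a}c_i' .
\]
The bits are independent of the screening, so $E(\beta_a-1)^2=EV$.

For a function $\phi$ of unit norm, $\Var(y\phi(x))\le M^2$. The perturbations in Step 3 are centered and independent given the data, with variance at most $M^2\kappa^2\gamma$. Also $\sigma_k\ge\kappa^2\gamma/n$ for $k\le J$. Hence, given $\mathcal F$, the variance of $g_J^{(a)}$ in any unit direction is at most
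\begin{equation}\label{eq:var}
\frac{4M^2}{(mn_0)^2}\Big(\sum_i(c_i')^2+mn\Big)\le20M^2V .
\end{equation}

Let $\mathsf P$ be the projection in Step 4. By \eqref{eq:mercer}, $J\le n$, so $\mathsf P$ has rank at most $2+\log_2n$. Moreover $\mathsf Pf_\rho=\mathsf Pf_J$. For each $d\in\mathcal D$,
\[
\|\hat f-f_\rho\|_\rho^2=\|\mathsf Pf_\rho-f_\rho\|_\rho^2+\big\|\mathsf P(g_J^{(1)}-f_J)\big\|_\rho^2\le\big\|g_d^{(0)}-f_\rho\big\|_\rho^2+\big\|\mathsf P(g_J^{(1)}-f_J)\big\|_\rho^2 .
\]
Given $\mathcal F$, the projection is independent of $g_J^{(1)}$. We have $\|f_\rho\|_\rho\le M$ and $\|f_d-f_\rho\|_\rho\le R\sigma_{d+1}^r$. With \eqref{eq:var}, this gives
\begin{equation}\label{eq:risk}
E\|\hat f-f_\rho\|_\rho^2\le R^2\sigma_{d+1}^{2r}+M^2\big(2+20(d+2+\log_2n)\big)EV .
\end{equation}

Let $N=nG(u)$ with $u$ as in Proposition~\ref{prop:black}, so that $n\le N\le mn$. Put $d_*=N^{s/(2r+s)}$. If $J\ge d_*$, choose $d\in\mathcal D$ with $d_*\le d\le2d_*$. Then $\sigma_{d+1}\le C_0N^{-1/(2r+s)}$. If $J<d_*$, choose $d=J$. In the $b$-bit version we then have $J<n_1$, so in both versions
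\[
\sigma_{J+1}<\kappa^2\gamma/n\le\kappa^2N^{-1/(2r+s)} .
\]
Finally, $\log_2n\le Cd_*$, and $EV\le C/N$ by Lemma~\ref{lem:screen}. So \eqref{eq:risk} is at most $CN^{-2r/(2r+s)}$, which proves part (a). For part (b), either $n_1=n$ and $G(u)=m$, or $n_1\ge cb/\log(mn)$. In both cases $G(u)\ge c\,G(mb/(n\log(mn)))$. This proves Theorem~\ref{thm:upper}.

Corollary~\ref{cor} follows from the two theorems, because $G(tu)\le\max\{t,1\}\,G(u)$ for $t>0$ and $2r/(2r+s)\le1$.\qed

\end{document}
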